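\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\OP}{\mathcal O_{\P}}
\newcommand{\oP}{o_{\P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Diffusivity Estimation in Activator-Inhibitor SPDEs:\\ How Much Noise Is Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} proved a central limit theorem for the diffusivity in a stochastic Meinhardt model, observed at resolution $\delta\to0$ with a fixed number $M$ of measurements and a fixed noise level $\sigma$. We allow $M$ and $\sigma$ to vary. Their estimator then requires in general $\sigma\gg M^{1/4}\delta$. We construct an estimator with the same limit law whenever $\sigma\gg M^{1/4}\delta^{2\beta+1}$, where $\beta$ is the smoothness of the unknown reaction term, and we show that no estimator can do with less noise. For the Meinhardt model this covers every noise level that is polynomial in $\delta$. We also determine the exact minimax rate for all $\delta$, $M$ and $\sigma$.
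\end{abstract}

\section{Introduction}

Dynamic noise helps the statistician who wants to calibrate a reaction-diffusion equation. It excites small spatial scales, on which diffusion dominates reaction, so that the diffusivity can be estimated without a model for the kinetics. In pattern forming systems, however, the noise is typically weak. This paper determines how weak it may be.

We consider an activator $A$ and an unobserved inhibitor $I$ solving the stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:spde}
\begin{cases}
\partial_tA=D\,\Delta A+f_A(X,x)+\sigma\,\xi_A,\\
\partial_tI=D_I\Delta I+f_I(X,x)+\sigma_I\xi_I,
\end{cases}\qquad X=(A,I),
\end{equation}
with independent space-time white noises $\xi_A,\xi_I$. Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} \cite{ABJR} use this system, with kinetics going back to Meinhardt \cite{Mein}, to describe cell repolarisation. Their main result \cite[Theorem 2]{ABJR} states that the augmented maximum likelihood estimator (MLE) of $D$, computed from $M$ local measurements at resolution $\delta$, is asymptotically normal with rate $\delta$. There, $M$ and $\sigma>0$ are fixed. They also note that the estimator is inconsistent for $\sigma=0$, and their simulations with $\sigma=0.02$ show a pronounced influence of the reaction term. The range between fixed noise and no noise is not covered by their analysis.

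Local measurements and the augmented MLE are due to Altmeyer and Rei\ss{} \cite{AR}. For linear equations with unit noise level, Altmeyer, Tiepner and Wahl \cite{ATW} let $M$ grow and obtain the rate $\delta/\sqrt M$, with a matching lower bound for stationary solutions and kernels of the form $\Delta^2\tilde K$. Altmeyer, Cialenco and Pasemann \cite{ACP} prove upper and lower bounds for semilinear equations with one measurement and fixed noise. Multiplicative noise and Burgers equations are treated in \cite{JR,JP}, and measurement errors in \cite{PR1,PR2}. Vanishing dynamic noise has been studied for linear equations, see \cite{TKU} for a recent example, and for estimating the reaction term under small diffusivity \cite{GR}. We know of no result on how the noise level limits the estimation of $D$ from local measurements when the reaction term is unknown.

We show that the answer is governed by the two numbers
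\begin{equation}\label{eq:nrho}
n=\frac{M}{\delta^2},\qquad \rho_\beta=\frac{\sqrt M\,\delta^{4\beta+2}}{\sigma^2},
\end{equation}
where $\beta\ge1$ is the smoothness of the reaction term. The limit theorem of \cite{ABJR} extends to all $M$ if $\rho_0\to0$, and in general no further. A filtered estimator satisfies the same limit theorem, uniformly in the reaction term, as soon as $\rho_\beta\to0$. This condition is necessary for any estimator. For arbitrary noise levels the minimax rate is, without logarithmic factors,
\begin{equation}\label{eq:rate}
r_\delta=\min\Big\{1,\ \frac{\delta}{\sqrt M}\,(1\vee\rho_\beta)^{3/(4\beta+1)}\Big\}.
\end{equation}
The upper bounds hold for the $H^2$-kernels of \cite{ABJR}. The lower bounds are proved for $H^5$-kernels.

Two ideas are borrowed from other areas. Removing a trend by means of past values only is known in time series analysis as recursive mean adjustment \cite{SS}. Hiding a change of variance behind a random mean with matched moments is the method of Wang, Brown, Cai and Levine \cite{WBCL} in nonparametric regression.

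Section~\ref{sec:model} specifies the model, and Section~\ref{sec:effect} describes the augmented MLE under small noise. Section~\ref{sec:est} contains the new estimator and the main theorem. The minimax rate is the subject of Section~\ref{sec:rate}, which is followed by a discussion. All proofs are in Appendix~\ref{sec:proofs}.

\section{The activator-inhibitor model}\label{sec:model}

We study \eqref{eq:spde} on the circle $\Lambda=\R/(L\mathbb Z)$ up to a fixed time $T$, with deterministic initial value $X_0$ and $f=(f_A,f_I)$. The inner product and norm of $L^2(\Lambda)$ are $\ip\cdot\cdot$ and $\norm\cdot$. Let $X^0=(A^0,I^0)$ be the solution without noise and put $F^0(t,x)=f_A(X^0(t,x),x)$.

Fix $R\ge2$ and an integer $\beta\ge1$. For given $\sigma>0$, the class $\Theta_\beta$ consists of all parameters $\theta=(D,D_I,\sigma_I,f,X_0)$ with the following properties.
\begin{enumerate}
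\item[(H1)] $D,D_I\in[R^{-1},R]$, $0\le\sigma_I\le R\sigma$, and $X_0$ is continuous with $\norm{X_0}_\infty\le R$.
\item[(H2)] $f:\R^2\times\Lambda\to\R^2$ is continuous, $|f(0,x)|\le R$, and $y\mapsto f(y,x)$ is $R$-Lipschitz.
\item[(H3)] At the points $(X^0(t,x),x)$, $t\le T$, $x\in\Lambda$, the function $f$ agrees with a function $f^*$ which satisfies (H2) and whose weak $y$-derivatives of orders $1,\dots,\beta$ are bounded by $R$.
\end{enumerate}
Under (H1) and (H2) there is a unique mild solution, which is also a weak solution \cite{DPZ}. For $\beta=1$, (H3) follows from (H2).

The Meinhardt model of \cite{ABJR} is given by
\[
f_A(y,x)=r_A\frac{(1-a\cos(2\pi x/L))(b_A+y_1^2)}{(\zeta_I+|y_2|)(1+\zeta_Ay_1^2)}-r_Ay_1,\qquad f_I(y,x)=b_Iy_1-r_Iy_2,
\]
with positive constants and $a\le1$. It satisfies (H2) for large $R$. If the initial concentrations are nonnegative, it satisfies (H3) for every $\beta$, with $R$ depending on $\beta$. Indeed, the variation of constants formula gives first $A^0\ge0$ and then $I^0\ge0$. We obtain $f^*$ by replacing $|y_2|$ with a smooth function bounded below by $-\zeta_I/2$ that equals $y_2$ for $y_2\ge0$ and is constant for $y_2\le-1$.

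Let $K\in H^2(\R)$ have compact support. After rescaling, $K$ is supported in $[-1,1]$ and $\norm K_{L^2(\R)}=1$. Take $x_1,\dots,x_M\in\Lambda$ at mutual distances at least $2\delta$ and put $K_k=\delta^{-1/2}K((\cdot-x_k)/\delta)$. As in \cite{ABJR}, the observations are
\begin{equation}\label{eq:obs}
A_k(t)=\ip{A(t)}{K_k},\qquad A_k^\Delta(t)=\ip{A(t)}{\Delta K_k},\qquad 0\le t\le T,\quad k=1,\dots,M.
\end{equation}
With $F_k(t)=\ip{f_A(X(t),\cdot)}{K_k}$ and independent Brownian motions $W_k$ they satisfy
\begin{equation}\label{eq:dyn}
dA_k=(DA_k^\Delta+F_k)\,dt+\sigma\,dW_k .
\end{equation}
In particular, $\sigma$ is known from the quadratic variation of $A_k$. All limits are taken as $\delta\to0$, and $M\le L/(2\delta)$, the points $x_k$ and $\sigma>0$ may depend on $\delta$ in any way. We write $\Sigma=2/\norm{K'}_{L^2(\R)}^2$.

\section{The effect of small noise}\label{sec:effect}

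The augmented MLE is
\[
\hat D^{\rm aug}_\delta=\frac{\sum_k\int_0^TA_k^\Delta\,dA_k}{\sum_k\int_0^T(A_k^\Delta)^2\,dt}.
\]
Its bias comes from the correlation of curvature and reaction in the deterministic pattern, which is measured by
\[
b_\delta=\Big(\int_\R K\Big)^2\frac1M\sum_{k=1}^M\int_0^T\Delta A^0(t,x_k)\,F^0(t,x_k)\,dt .
\]

\begin{proposition}\label{prop:aug}
Fix $D$, $D_I$, the Meinhardt nonlinearity and $X_0\in C^{2+s}(\Lambda;\R^2)$ with $s>0$. Let $\sigma_I=\mathcal O(\sigma)$.
\begin{enumerate}
\item[(i)] If $\rho_0=\mathcal O(1)$, then $\sqrt n(\hat D^{\rm aug}_\delta-D)-\rho_0b_\delta D\Sigma/T\xrightarrow{d}N(0,D\Sigma/T)$.
\item[(ii)] If $\rho_0\to\infty$ and $\liminf|b_\delta|>0$, then $\sqrt n\,|\hat D^{\rm aug}_\delta-D|\to\infty$ in probability.
\end{enumerate}
\end{proposition}

For fixed $M$ and $\sigma$, part (i) is \cite[Theorem 2]{ABJR}. Unless $b_\delta$ degenerates, the centred limit law holds exactly when $\sigma\gg M^{1/4}\delta$. Smoothness of the reaction term does not help this estimator.

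\section{Parameter estimation}\label{sec:est}

The random part of $A_k^\Delta$ fluctuates on the time scale $\delta^2$, whereas the deterministic pattern changes on the time scale one. We separate the two by a high-pass filter. The filter uses only the past, which preserves the martingale structure of the error.

Choose $p\in C_c^\infty((0,1))$ with $\int p=1$ and $\int t^jp(t)\,dt=0$ for $1\le j\le\beta$. For small $\tau>0$ set
\[
h=\delta^2/\tau,\qquad p_h=h^{-1}p(\cdot/h),\qquad \Pi z=z-p_h*z .
\]
Thus $\Pi z(t)$ is the error made in extrapolating $z(t)$ from its values on $[t-h,t]$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[\tau,T-\tau]$ and equal to one on $[2\tau,T-2\tau]$, with $\norm{\chi^{(j)}}_\infty\le C_j\tau^{-j}$. If $4h\le\tau$, then $Z_k=\chi\,\Pi^2A_k^\Delta$ is observable and adapted. We define the \emph{filtered estimator}
\[
\hat D_\delta=\mathcal I_\delta^{-1}\sum_{k=1}^M\int_0^TZ_k\,dA_k,\qquad \mathcal I_\delta=\sum_{k=1}^M\int_0^TZ_kA_k^\Delta\,dt,
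\]
with $\hat D_\delta=1$ if $\mathcal I_\delta=0$. By \eqref{eq:dyn},
\begin{equation}\label{eq:error}
\mathcal I_\delta(\hat D_\delta-D)=\sigma\sum_k\int_0^TZ_k\,dW_k+\sum_k\int_0^TZ_kF_k\,dt .
\end{equation}
The filter is applied twice so that in the last term one copy can be moved onto the reaction. In the following theorem, uniform convergence in distribution refers to the Kolmogorov distance.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose that $\rho_\beta\to0$, that is, $\sigma\gg M^{1/4}\delta^{2\beta+1}$. Let $\tau\to0$ with $\delta/\tau\to0$ and $\rho_\beta\tau^{-4\beta-2}\to0$, for instance $\tau=(\delta\vee\rho_\beta)^{1/(8\beta+4)}$. Then
\[
\frac1\delta\Big(\frac{MT}{D\Sigma}\Big)^{1/2}(\hat D_\delta-D)\xrightarrow{d}N(0,1)\qquad\text{uniformly over }\Theta_\beta .
\]
\item[(b)] Conversely, let $K\in H^5(\R)$. Suppose that some estimator $\check D_\delta$ based on \eqref{eq:obs} satisfies $\sqrt n(\check D_\delta-D)/s(D)\xrightarrow{d}N(0,1)$ uniformly over $\Theta_\beta$, for some continuous function $s>0$. Then $\rho_\beta\to0$.
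\end{enumerate}
\end{theorem}

The filter costs nothing in asymptotic variance. Already for Lipschitz reaction terms it lowers the required noise level by the factor $\delta^2$. Moreover, the initial value need only be continuous, and the measurements may cover the whole circle. Since $M\le L/(2\delta)$, part (a) has the following consequence, in which the tuning does not involve $\sigma$.

\begin{corollary}
Consider the Meinhardt model with continuous nonnegative initial concentrations and $\sigma_I=\mathcal O(\sigma)$. Let $\sigma\ge\delta^{m}$ for some $m>0$, and choose $\beta\ge m/2$ and $\tau=1/\log(1/\delta)$. Then $\delta^{-1}\sqrt M(\hat D_\delta-D)\xrightarrow{d}N(0,D\Sigma/T)$.
\end{corollary}

The proof of Theorem~\ref{thm:main} shows that $\mathcal I_\delta D\Sigma/(\sigma^2nT)\to1$ in probability. This gives data-driven confidence intervals.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(a), let $q_{1-\alpha/2}$ be the standard normal $(1-\alpha/2)$-quantile. The coverage probability of the interval $\hat D_\delta\pm\sigma|\mathcal I_\delta|^{-1/2}q_{1-\alpha/2}$ tends to $1-\alpha$ uniformly over $\Theta_\beta$.
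\end{corollary}

\section{Estimation below the threshold}\label{sec:rate}

When $\rho_\beta$ is large, the reaction term can distort the temporal frequencies near $\delta^{-2}$, which carry most of the information on $D$. We then move to frequencies near $w\delta^{-2}$, where
\begin{equation}\label{eq:w}
w=\min\big\{(1\vee\rho_\beta)^{2/(4\beta+1)},\ n^{1/3}\big\},\qquad\text{so that}\qquad r_\delta=w^{3/2}n^{-1/2}.
\end{equation}
Take $\varphi\in C_c^\infty((0,1))$ with $\int\varphi^2=1$ and $\int t^j\varphi(t)\,dt=0$ for $0\le j\le\beta$. In this section let $h=\delta^2/w$ and $J=\lfloor T/(2h)\rfloor$. For $0\le j<J$ put
\[
\varphi_j(t)=h^{-1/2}\varphi\Big(\frac{t-T/2}h-j\Big),\qquad P_{jk}=\int_0^T\varphi_j\,dA_k,\qquad Q_{jk}=\int_0^T\varphi_jA_k^\Delta\,dt .
\]
In the linear equation $P_{jk}-DQ_{jk}$ has variance $\sigma^2$, while $P_{jk}$ and $Q_{jk}$ are almost uncorrelated by time reversibility. This suggests the estimator $\tilde D_\delta>0$ whose square is the projection of
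\[
\frac{\sum_{j,k}(\sigma^2-P_{jk}^2)}{\sum_{j,k}Q_{jk}^2}
\]
onto $[R^{-2},R^2]$.

\begin{theorem}\label{thm:rate}
For all sequences $M$, $(x_k)$ and $\sigma$, and with $r_\delta$ from \eqref{eq:rate}, the following holds.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{C\to\infty}\limsup_{\delta\to0}\sup_{\theta\in\Theta_\beta}\P_\theta(|\tilde D_\delta-D|>Cr_\delta)=0$.
\item[(b)] If $K\in H^5(\R)$, there is $c>0$ such that
\[
\liminf_{\delta\to0}\inf_{\check D}\sup_{\theta\in\Theta_\beta}\P_\theta(|\check D-D|\ge cr_\delta)\ge\tfrac13,
\]
where the infimum is over all estimators based on \eqref{eq:obs}.
\end{enumerate}
\end{theorem}

For $K\in H^5(\R)$, the rate $\delta/\sqrt M$ is therefore attainable if and only if $\rho_\beta=\mathcal O(1)$. Uniformly consistent estimation is possible if and only if $\sigma^6\gg M^{1-2\beta}\delta^{16\beta+7}$.

\begin{remark}
The lower bounds require neither stationarity nor vanishing moments of $K$. They apply to the bump function used in \cite{ABJR}. In the least favourable models the hidden inhibitor acts as a clock, $I(t,x)=t$, so that an autonomous reaction term can produce an arbitrary time dependent forcing of the activator.
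\end{remark}

\section{Discussion}

The robustness of diffusivity estimation against unknown kinetics survives at noise levels far below those at which the augmented MLE fails. For the Meinhardt model, a linear filter in time restores the limit law and the confidence intervals of \cite{ABJR} at every polynomial noise level.

Our optimality statements concern thresholds and rates over the class $\Theta_\beta$. We do not claim that the variance $D\Sigma/T$ is minimal, and the lower bounds do not apply when the kinetics are known up to finitely many parameters. Adaptation to $\beta$, growing time horizons and the finite sample behaviour of the filter are not studied here.

\appendix
\section{Proofs}\label{sec:proofs}

Except in the proof of Proposition~\ref{prop:aug}, where the model is fixed, constants in $\lesssim$ depend only on $R,\beta,T,L,K$ and the fixed auxiliary functions, and $\OP$, $\oP$ are uniform over $\Theta_\beta$. We write $\rho=\rho_\beta$, $\kappa=T/(D\Sigma)$ and $S(t)=e^{tD\Delta}$. Let $(e_m)_{m\ge0}$ be a real trigonometric orthonormal basis with $-\Delta e_m=\lambda_me_m$ and $\lambda_0=0$. For $M$-tuples of functions of time put $\ip yz_*=\sum_k\int y_kz_k\,dt$, with norm $\norm\cdot_*$. We often use
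\begin{equation}\label{eq:basic}
M\delta^{4\beta+1}=\rho_\beta\,\sigma^2\sqrt n,\qquad \delta^{-2}\le n\lesssim\delta^{-3},\qquad \norm{K_k}_{L^1}\lesssim\delta^{1/2}.
\end{equation}

With the cylindrical Wiener process $W_A$ belonging to $\xi_A$, decompose $A=A^0+\sigma\bar A+\tilde A$, where
\[
\bar A(t)=\int_0^tS(t-s)\,dW_A(s),\qquad \tilde A(t)=\int_0^tS(t-s)\big(f_A(X(s),\cdot)-F^0(s)\big)ds .
\]
Let $a_k$, $F_k^0$ be the inner products of $A^0$, $F^0$ with $K_k$, and let $a_k^\Delta$, $\bar A_k^\Delta$ be those of $A^0$, $\bar A$ with $\Delta K_k$. The fluctuation of the regressor is $H_k=A_k^\Delta-a_k^\Delta$. Both $H_k$ and $\bar A_k^\Delta$ are extended by zero outside $[0,T]$.

\subsection{Results on asymptotic normality}

The proofs rely on Propositions~\ref{prop:stoch} and~\ref{prop:det} below. We also use that, by the time change theorem for continuous martingales, for adapted $Z$
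\begin{equation}\label{eq:mclt}
\norm Z_*^2=\sigma^2n(\kappa+\oP(1))\quad\Longrightarrow\quad\frac1{\sigma\sqrt{n\kappa}}\sum_k\int_0^TZ_k\,dW_k\xrightarrow{d}N(0,1).
\end{equation}
This holds along every sequence of parameters, hence uniformly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\eta$ be a cutoff as in Proposition~\ref{prop:det} with $\eta=1$ on $[\tau/2,T]$. Eventually $4h\le\tau$, and then $Z=\chi\Pi^2(\eta a^\Delta+H)$. The operator $\Pi$ is bounded on $L^2(\R)$ uniformly in $h$. Proposition~\ref{prop:det}, applied with the cutoffs $\eta$ and $\chi$, gives
\[
\norm{\Pi(\eta a^\Delta)}_*+\norm{\Pi^*(\chi a^\Delta)}_*+\norm{\Pi^*(\chi F^0)}_*\lesssim B,
\]
where by \eqref{eq:basic}
\[
B^2:=M\delta h^{2\beta}\tau^{-2\beta-2}=\rho\,\tau^{-4\beta-2}\sigma^2\sqrt n=o(\sigma^2\sqrt n).
\]
For $z\in\{a^\Delta,F^0\}$ we conclude with Proposition~\ref{prop:stoch}(i,ii) that
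\begin{equation}\label{eq:detbias}
\begin{split}
\ip Zz_*&=\ip{\Pi(\eta a^\Delta)}{\Pi^*(\chi z)}_*+\ip H{(\Pi^*)^2(\chi z)}_*\\
&=\mathcal O(B^2)+\OP(\sigma B)=\oP(\sigma^2\sqrt n).
\end{split}
\end{equation}
Next, we have
\[
Z-H=\chi\Pi^2(\eta a^\Delta)-\chi(\Pi+1)(p_h*H)-(1-\chi)H .
\]
Proposition~\ref{prop:stoch}(i) yields $\E(p_h*\bar A_k^\Delta)(t)^2\lesssim\int p_h^2\lesssim\tau\delta^{-2}$ and $\E\norm{(1-\chi)\bar A^\Delta}_*^2\lesssim\tau n$. Together with part (ii) of that proposition,
\[
\norm{Z-H}_*=\OP(B+\sigma\sqrt{\tau n}+\sigma)=\oP(\sigma\sqrt n).
\]
Hence $\norm Z_*^2$ and $\mathcal I_\delta=\ip ZH_*+\ip Z{a^\Delta}_*$ both equal $\sigma^2n(\kappa+\oP(1))$. Moreover, by \eqref{eq:detbias} and Proposition~\ref{prop:stoch}(ii,iii),
\[
\ip ZF_*=\ip Z{F^0}_*+\ip H{F-F^0}_*+\ip{Z-H}{F-F^0}_*=\oP(\sigma^2\sqrt n).
\]
The claim follows from \eqref{eq:error}, \eqref{eq:mclt} and Slutsky's lemma.
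\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aug}]
The functions $\Delta A^0$ and $F^0$ are continuous on $[0,T]\times\Lambda$, see \cite[Theorem 1 and Remark 4]{ABJR}. Put $B_0^2=M\delta=\rho_0\sigma^2\sqrt n$. With all integrals over $[0,T]$, uniform continuity gives $\norm{a^\Delta}_*+\norm{F^0}_*\lesssim B_0$ and $\ip{a^\Delta}{F^0}_*=B_0^2(b_\delta+o(1))$. By \eqref{eq:dyn} and Proposition~\ref{prop:stoch},
\[
\norm{a^\Delta+H}_*^2\,(\hat D_\delta^{\rm aug}-D)=\sigma\sum_k\int_0^TH_k\,dW_k+B_0^2(b_\delta+o(1))+\OP(\sigma B_0)+\oP(\sigma^2\sqrt n).
\]
In case (i), $B_0\lesssim\sigma n^{1/4}$. Thus $\norm{a^\Delta+H}_*^2=\sigma^2n(\kappa+\oP(1))$, and \eqref{eq:mclt} proves the claim. In case (ii), the right-hand side is $B_0^2(b_\delta+\oP(1))$ and $\norm{a^\Delta+H}_*^2=\OP(\sigma^2n+B_0^2)$. It remains to note that $\sqrt nB_0^2/(\sigma^2n+B_0^2)\ge\frac12\min(\rho_0,\sqrt n)\to\infty$.
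\end{proof}

\begin{proposition}\label{prop:stoch}
Under (H1) and (H2) the following holds.
\begin{enumerate}
\item[(i)] $\E\bar A_k^\Delta(t)^2\lesssim\delta^{-2}$, and $\Var\ip z{\bar A^\Delta}_*\le D^{-2}\norm z_*^2$ for deterministic $z$.
\item[(ii)] $\norm{F-F^0}_*+\norm{H-\sigma\bar A^\Delta}_*=\OP(\sigma)$ and $\norm H_*^2=\sigma^2n(\kappa+\oP(1))$.
\item[(iii)] $\ip H{F-F^0}_*=\oP(\sigma^2\sqrt n)$.
\item[(iv)] The laws $\mathbf P$ of $A$ and $\mathbf Q$ of $A^0+\sigma\bar A$ satisfy $\KL(\mathbf P\,|\,\mathbf Q)\lesssim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Young's inequality in each Fourier mode shows that
\begin{equation}\label{eq:maxreg}
g\mapsto\Delta\int_0^\cdot S(\cdot-s)g(s)\,ds\quad\text{has norm at most }D^{-1}\text{ on }L^2([0,T]\times\Lambda).
\end{equation}

(i). The variance bound follows from It\^o's isometry, on applying the adjoint of the operator in \eqref{eq:maxreg} to $\sum_kz_kK_k$. With $c_m=\ip{K_k}{e_m}$, the first bound follows from
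\begin{equation}\label{eq:var}
\E\bar A_k^\Delta(t)^2=\frac1{2D}\sum_m\lambda_mc_m^2(1-e^{-2D\lambda_mt}),\qquad\sum_m\lambda_mc_m^2=\frac2{\Sigma\delta^2}.
\end{equation}

(ii). The process $Y=(X-X^0)/\sigma$ is the sum of a stochastic convolution with noise levels $1$ and $\sigma_I/\sigma\le R$, and of the convolution of the heat semigroups with $\sigma^{-1}(f(X,\cdot)-f(X^0,\cdot))$. The latter function is bounded by $R|Y|$, so Gronwall's lemma gives $\sup_{t\le T}\E\norm{Y(t)}^2\lesssim1$. Bessel's inequality for the orthonormal system $(K_k)$ and \eqref{eq:maxreg} prove the first claim.

Integrating \eqref{eq:var} gives $\E\norm{\bar A^\Delta}_*^2=n\kappa+\mathcal O(M)$. The covariance operator $\Gamma$ of the Gaussian element $\bar A^\Delta$ has norm at most $D^{-2}$ by (i). Therefore $\Var\norm{\bar A^\Delta}_*^2=2\operatorname{tr}\Gamma^2\lesssim\operatorname{tr}\Gamma\lesssim n$, and the second claim follows.

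(iii). Put $Y(t)=0$ for $t<0$. Then $\E\int_0^T\norm{Y(t)-Y(t-\delta)}^2dt\lesssim\delta^{1/2}$. For the stochastic convolution this follows from $\sum_m\min(\delta,\lambda_m^{-1})\lesssim\delta^{1/2}$. The other summand of $Y$ has a time derivative that is bounded in mean square in $L^2([0,T]\times\Lambda)$, by \eqref{eq:maxreg}. Define
\[
G_k(t)=\sigma^{-1}\ip{f_A(X^0(t)+\sigma Y(t-\delta),\cdot)-F^0(t)}{K_k}.
\]
This variable is determined by the noise up to time $t-\delta$ and vanishes for $t\le\delta$. We have $\E\sum_kG_k(t)^2\lesssim1$ and $\norm{F-F^0-\sigma G}_*=\OP(\sigma\delta^{1/4})$. By (ii) it is thus enough to show $\ip{\bar A^\Delta}G_*=\oP(\sqrt n)$.

For $t\ge\delta$ write $\bar A_k^\Delta(t)=U_k(t)+\ip{S(\delta)\bar A(t-\delta)}{\Delta K_k}$. The last term has variance at most $(2D)^{-1}\sum_m\lambda_me^{-2D\lambda_m\delta}c_m^2\lesssim\delta^{-1}$, so it contributes $\OP(\sqrt{n\delta})$. The vector $U(t)$ is centred and independent of the noise up to time $t-\delta$. Hence $\zeta(t)=\sum_kU_k(t)G_k(t)$ satisfies $\E\zeta(t)^2\lesssim n$, and $\E\zeta(t)\zeta(s)=0$ for $|t-s|\ge\delta$. This gives $\int_\delta^T\zeta\,dt=\OP(\sqrt{n\delta})$.

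(iv). F\"ollmer's inequality states that, for a Brownian motion $W$ and an adapted process $v$, the law of $W+\int_0^\cdot v\,dt$ has relative entropy at most $\frac12\E\int_0^T|v|^2dt$ with respect to Wiener measure, see \cite{Leh}. It extends to cylindrical Wiener processes by taking the limit over finitely many modes. The process $A$ arises from $A^0+\sigma\bar A$ by adding the drift $v=\sigma^{-1}(f_A(X,\cdot)-F^0)$ to $W_A$, and $\norm{v}\le R\norm Y$.
\end{proof}

\subsection{Time regularity of the deterministic pattern}

We continue $X^0$ and $F^0$ beyond time $T$ by using $f^*$ in place of $f$. By uniqueness this does not change them on $[0,T]$.

\begin{proposition}\label{prop:det}
Let $\tau,h\in(0,1]$, and let $\eta$ be smooth and supported in $[\tau/4,2T]$ with $\norm{\eta^{(j)}}_\infty\lesssim\tau^{-j}$ for $j\le\beta+1$. Fix $q\in C_c^\infty(\R)$ with vanishing moments of orders $0,\dots,\beta$ and put $q_h=h^{-1}q(\cdot/h)$. Then each $z\in\{\eta F_k^0,\ \eta a_k^\Delta,\ (\eta a_k)'\}$ satisfies
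\[
\norm{q_h*z}_\infty+\norm{\Pi z}_\infty+\norm{\Pi^*z}_\infty\lesssim\delta^{1/2}h^\beta\tau^{-\beta-1},\qquad\text{where }\Pi z=z-p_h*z .
\]
\end{proposition}

\begin{proof}
We have $\Pi z=\sum_{i\ge0}q_{2^{-i}h}*z$ for $q=p_{1/2}-p$, and likewise for $\Pi^*$ with $p$ reflected. So it suffices to bound $q_h*z$. Mollifying $f^*$ in $y$ preserves the bounds on its derivatives and approximates $X^0$ and $F^0$ uniformly. We may therefore assume that all $y$-derivatives of $f^*$ exist and are jointly continuous. Recall that $s^jS^{(j)}(s)$ is bounded on $L^1(\Lambda)$ and on $C(\Lambda)$, uniformly in $s>0$.

We first show that
\begin{equation}\label{eq:timereg}
\norm{\partial_t^jX^0(t)}_\infty+\norm{\partial_t^jF^0(t)}_\infty\lesssim t^{-j},\qquad 0<t\le2T,\quad0\le j\le\beta,
\end{equation}
by the classical device of rescaling time, cf.\ \cite[Section 3.4]{Hen}. Let $\mathbf S(t)=\operatorname{diag}(e^{tD\Delta},e^{tD_I\Delta})$. For $\lambda\in(\frac12,2)$ the function $u_\lambda(t)=X^0(\lambda t)$ solves
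\[
u_\lambda(t)=\mathbf S(\lambda t)X_0+\lambda\int_0^t\mathbf S(\lambda(t-s))f^*(u_\lambda(s),\cdot)\,ds
\]
in $C([0,2T]\times\Lambda;\R^2)$. The right-hand side is smooth in $(\lambda,u)$, because $\partial_\lambda^j\mathbf S(\lambda t)$ is bounded uniformly in $t$. Its derivative in $u$ is a Volterra operator with bounded kernel. By the implicit function theorem, $u_\lambda$ is smooth in $\lambda$. The derivative $\partial_\lambda^ju_\lambda$ solves a linear Volterra equation whose inhomogeneity involves only lower derivatives of $u_\lambda$ and derivatives of $f^*$ up to order $j$. Induction and Gronwall's lemma give $\norm{\partial_\lambda^ju_\lambda}_\infty\lesssim1$ for $j\le\beta$. At $\lambda=1$ this derivative is $t^j\partial_t^jX^0(t)$, and \eqref{eq:timereg} follows with the chain rule.

Now put $G=\eta F^0+\eta'A^0$. Then $\norm{\partial_t^\beta G}_\infty\lesssim\tau^{-\beta-1}$ and $(\eta A^0)(t)=\int_0^\infty S(s)G(t-s)\,ds$ for all $t\in\R$. Write $q=\tilde q^{(\beta+1)}$ with $\tilde q\in C_c^\infty(\R)$, and let $U=\tilde q_h*\partial_t^\beta G$. Then
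\[
q_h*G=h^{\beta+1}\partial_tU,\qquad\norm{\partial_t^jU}_\infty\lesssim h^{-j}\tau^{-\beta-1}\quad(j\le2).
\]
This proves the desired bound for $z=\ip G{K_k}$, and the same argument applies to $z=\eta F_k^0$. Furthermore,
\[
D\,q_h*(\eta a_k^\Delta)(t)=h^{\beta+1}\int_0^\infty\ip{\partial_tU(t-s)}{S'(s)K_k}\,ds .
\]
We integrate by parts, moving the derivative from $S$ to $U$ on $(0,h)$ and from $U$ to $S$ on $(h,\infty)$. Since $\norm{S^{(j)}(s)K_k}_{L^1}\lesssim s^{-j}\delta^{1/2}$, the integral is bounded by a multiple of
\[
\delta^{1/2}\big(\norm{\partial_tU}_\infty+h\norm{\partial_t^2U}_\infty+h^{-1}\norm U_\infty\big)\lesssim\delta^{1/2}h^{-1}\tau^{-\beta-1}.
\]
The remaining case follows from $(\eta a_k)'=D\eta a_k^\Delta+\ip G{K_k}$.
\end{proof}

\subsection{The upper bound for all noise levels}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
If $w=n^{1/3}$, then $r_\delta=1$ and there is nothing to prove. So assume $\rho\le w^{2\beta+1/2}$. For any event $E$ we have $\mathbf P(E)\log(1/\mathbf Q(E))\le\KL(\mathbf P\,|\,\mathbf Q)+\log2$. By Proposition~\ref{prop:stoch}(iv) it is therefore enough to treat the Gaussian process $A^0+\sigma\bar A$ in place of $A$.

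Accordingly, write $P=P^0+\sigma\bar P$ and $Q=Q^0+\sigma\bar Q$. These are vectors of dimension $JM\asymp nw$. Proposition~\ref{prop:det}, with a fixed cutoff equal to one near $[T/2,T]$, and \eqref{eq:basic} give
\begin{equation}\label{eq:PQ0}
|P^0|^2+|Q^0|^2\lesssim M\delta h^{2\beta}=\rho\,w^{-2\beta}\sigma^2\sqrt n\le\sigma^2\sqrt{nw}.
\end{equation}
The $\varphi_j$ are orthonormal, so $\bar P-D\bar Q$ is a standard Gaussian vector. By Proposition~\ref{prop:stoch}(i), the covariance matrices of $\bar Q$ and $\bar P$ thus have bounded operator norm.

For $m\ge1$, the mode $\ip{\bar A}{e_m}$ has covariance $(e^{-D\lambda_m|t-s|}-e^{-D\lambda_m(t+s)})/(2D\lambda_m)$. Let $c_m=\ip{K_k}{e_m}$, so that $c_m^2\lesssim\delta$, and put
\[
\epsilon_{jk}=\frac12\sum_m\lambda_mc_m^2\Big(\int\varphi_j(t)e^{-D\lambda_mt}dt\Big)^2\lesssim h\delta\sum_m\lambda_me^{-D\lambda_mT}\lesssim h\delta .
\]
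We have $\bar P_{jk}=-\int\varphi_j'\ip{\bar A}{K_k}dt$, and $\iint\varphi_j'(t)\varphi_j(s)e^{-D\lambda_m|t-s|}ds\,dt=0$ by symmetry. Hence
\[
\E\bar P_{jk}\bar Q_{jk}=-\epsilon_{jk},\qquad
\E\bar Q_{jk}^2=\frac1{2\pi}\sum_{m\ge1}c_m^2\int_\R\frac{\lambda_m^2|\hat\varphi(\omega)|^2}{(\omega/h)^2+D^2\lambda_m^2}\,d\omega-\frac{\epsilon_{jk}}D .
\]
For a small constant $c>0$ and small $\delta$, the modes with $\lambda_m\ge c\delta^{-2}$ carry at least half of $\sum_mc_m^2=1$. For these modes the integral is $\gtrsim w^{-2}$. As $w\lesssim\delta^{-1}$, we have $h\delta=o(w^{-2})$, and so $\E|\bar Q|^2\gtrsim n/w\to\infty$. Now $\Var|\bar Q|^2\lesssim\E|\bar Q|^2$. Discarding the component of $Q$ in the direction of $Q^0$ gives $|Q|^2\ge\sigma^2(|\bar Q|^2-\OP(1))$. Consequently $|Q|^{-2}=\OP(w/(\sigma^2n))$.

On the other hand, $|\bar P|^2+D^2|\bar Q|^2$ has mean $JM-2D\sum_{j,k}\epsilon_{jk}=JM+\mathcal O(1)$ and variance $\mathcal O(JM)$. The mixed terms $\sigma P^0\cdot\bar P$ and $\sigma Q^0\cdot\bar Q$ are $\OP(\sigma|P^0|+\sigma|Q^0|)$. With \eqref{eq:PQ0} we obtain
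\[
JM\sigma^2-|P|^2-D^2|Q|^2=\OP(\sigma^2\sqrt{nw}).
\]
Dividing by $|Q|^2$ shows $\tilde D_\delta^2-D^2=\OP(w^{3/2}n^{-1/2})$, which proves the claim.
\end{proof}

\subsection{Lower bounds}

Both lower bounds follow from Proposition~\ref{prop:prior} below, whose notation we use.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Take $w$ from \eqref{eq:w} and $d=\eps r_\delta$ with $\eps\le1$, so that $d\le\delta w^2$. If $w>1$, then $d\sqrt n\,w^{2\beta-1}=\eps w^{2\beta+1/2}\le\eps\rho$. Choosing first $T'$ large and then $\eps$ small, we get $\limsup\TV(\mathbf P_0,\mathbf P_1)\le1/3$. For any estimator, the probabilities $\mathbf P_0(|\check D-1|\ge d/2)$ and $\mathbf P_1(|\check D-1-d|\ge d/2)$ have sum at least $1-\TV(\mathbf P_0,\mathbf P_1)$. This proves the claim with constant $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\rho\ge\rho_*>0$ along a subsequence. For small fixed $\eps>0$ take
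\[
d=\eps n^{-1/2},\qquad w=\eps^{-1/(2\beta)},\qquad T'=2c_0^{-1}\log(1/\eps).
\]
Then \eqref{eq:cond} holds for small $\eps$, since $T'^2d\sqrt n\,w^{2\beta-1}=T'^2\eps^{1/(2\beta)}$. Let $\Phi$ be the standard normal distribution function. The uniform limit theorem gives $\mathbf P_0(\check D_\delta\le1)\to\frac12$ and $\mathbf P_1(\check D_\delta\le1)\to\Phi(-\eps/s(1))$. Therefore
\[
\tfrac12-\Phi(-\eps/s(1))\le C_0\eps^2+C_0\sqrt{T'}\,\eps^{1+3/(4\beta)}.
\]
As $\eps\to0$, the left-hand side is of exact order $\eps$ and the right-hand side is $o(\eps)$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:prior}
Let $K\in H^5(\R)$, and let $\mathbf P_0$ be the law of \eqref{eq:obs} for $D=D_I=1$, $\sigma_I=0$, $X_0=0$ and $f=(0,1)$. There are constants $c_0,C_0>0$ with the following property. Fix $T'\ge T+1$, and let $d\in(0,1]$ and $w\in[1,n^{1/3}]$ depend on $\delta$. Assume for each $\delta$ that either $w=1$ or
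\begin{equation}\label{eq:cond}
d\le\delta w^2\qquad\text{and}\qquad C_0T'^2d\sqrt n\,w^{2\beta-1}\le\rho .
\end{equation}
Then there is a mixture $\mathbf P_1$ of laws of \eqref{eq:obs}, over parameters in $\Theta_\beta$ with $D=1+d$, such that
\[
\TV(\mathbf P_0,\mathbf P_1)\le C_0e^{-c_0T'}+C_0\big(T'nd^2w^{-3}\big)^{1/2}+o(1).
\]
\end{proposition}

\begin{proof}
Put $D_0=1$ and $D_1=1+d$. Constants in $\lesssim$ do not depend on $T'$. A larger diffusivity damps the fluctuations of $A$. We restore the missing variance, up to the frequency $\Omega=w\delta^{-2}$, by a random reaction term.

\emph{Step 1: Reaction terms that shift the solution.}
Let $E_1,E_2\in H^3(\R)$ be an $L^2$-orthonormal basis of $\operatorname{span}\{K,K''\}$. The functions $v_{k,i}=\delta^{-1/2}E_i((\cdot-x_k)/\delta)$ form an orthonormal basis of a space $V$ of dimension $2M$. The observations are a function of the orthogonal projection $\pi_VA$. As the supports are disjoint for different $k$, we have $\norm{\Delta v}\lesssim\delta^{-2}\norm v$ on $V$.

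For a smooth function $u:\R\to V$ with $u(0)=0$ let
\[
g=\partial_tu-D_1\Delta u,\qquad f(y,x)=(g(y_2,x),1),
\]
and take $D=D_1$, $D_I=1$, $\sigma_I=0$, $X_0=0$. Then $I(t,x)=t$ and $A=\sigma\bar A+u$. This parameter belongs to $\Theta_\beta$ if
\begin{equation}\label{eq:adm}
\max_{0\le j\le\beta}\norm{\partial_t^jg}_\infty\le1 .
\end{equation}
We shall choose $u$ random, independent of the noise, odd and $2T'$-periodic. If $w=1$, we take $u=0$.

\emph{Step 2: Reduction to a sequence model.}
A mode of $\bar A$ is an Ornstein--Uhlenbeck process with rate $a=D\lambda_m$. Its bridge from $0$ to $0$ on $[0,T']$ has drift coefficient $-a\coth(a(T'-t))$ and variance at most $t$. For $a>0$, Girsanov's theorem bounds the relative entropy on $[0,T]$ of the bridge with respect to the unconditioned process by $2T^2a^2(e^{2a(T'-T)}-1)^{-2}$. We sum over $m\ge1$ and apply Pinsker's inequality. Replacing all these modes by bridges thus costs $\lesssim e^{-c_0T'}$ in total variation, under either hypothesis. The mode $m=0$ is a Brownian bridge plus an independent linear function. The law of the latter is the same under both hypotheses, so omitting it can only increase their distance.

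The covariance operator of each bridge is $(-\partial_t^2+a^2)^{-1}$ with Dirichlet conditions. We expand in the basis $\sqrt{2/T'}\sin(\omega_jt)$, $\omega_j=\pi j/T'$, $j\ge1$, and denote the coefficients of $u$ by $u_j\in V$. It remains to compare the sequences $(Y_j^0)$ and $(Y_j^1+u_j)$, where the $Y_j^i\sim N(0,\sigma^2\mathsf C_i(\omega_j))$ are independent and
\[
\mathsf C_i(\omega)=\pi_V(\omega^2+D_i^2\Delta^2)^{-1}\big|_V .
\]
We claim that
\begin{equation}\label{eq:order}
0\le\mathsf C_0(\omega)-\mathsf C_1(\omega)\le\alpha(\omega)\mathsf C_1(\omega),\qquad\alpha(\omega)\lesssim d\min\{1,(\delta^2\omega)^{-2}\}.
\end{equation}
Functional calculus gives this with $D_1^2-1\le3d$ in place of $\alpha(\omega)$. For $\omega\ge\delta^{-2}$ and a unit vector $v\in V$ we have $\ip{(\mathsf C_0-\mathsf C_1)v}v\lesssim d\,\omega^{-4}\delta^{-4}$. Jensen's inequality gives $\ip{\mathsf C_1v}v\ge(\omega^2+D_1^2\norm{\Delta v}^2)^{-1}\gtrsim\omega^{-2}$, and \eqref{eq:order} follows.

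If $\mathsf C_1\le\mathsf C\le\mathsf C_0$, then the eigenvalues of $\mathsf C^{-1}\mathsf C_0$ lie in $[1,1+\alpha]$, so $\KL(N(0,\mathsf C_0)\,|\,N(0,\mathsf C))\le M\alpha^2/2$. Moreover,
\begin{equation}\label{eq:KL}
M\sum_{j\ge1}\alpha(\omega_j)^2\lesssim T'nd^2,\qquad M\sum_{\omega_j>\Omega/2}\alpha(\omega_j)^2\lesssim T'nd^2w^{-3}.
\end{equation}
The first bound and Pinsker's inequality settle the case $w=1$. From now on assume \eqref{eq:cond}.

\emph{Step 3: A Gaussian prior.}
Let $\Xi$ be smooth, even and supported in $\{\frac12\le|\omega|\le2\}$, with $\sum_{i\in\mathbb Z}\Xi(2^{-i}\omega)^2=1$ for $\omega\ne0$. Let $\nu$ run through the numbers $2^i\pi/T'\le\Omega$, $i\ge0$. On the torus $\mathbb T=\R/(2T'\mathbb Z)\times\Lambda$ consider the Fourier multipliers
\[
m_\nu(\omega,\xi)=\Xi(\omega/\nu)\,\xi^2\big[(\omega^2+\xi^4)(\omega^2+D_1^2\xi^4)\big]^{-1/2}.
\]
For each $\nu$, tile $\mathbb T$ by rectangles with sides $2\pi/\nu$ and $L/\lceil L/\delta\rceil$. On every rectangle take the orthonormal tensor cosine basis, indexed by $l,l'\ge0$. Call these functions $\phi_\iota$, where $\iota=(\nu,\text{rectangle},l,l')$. For fixed $\nu$ they form an orthonormal basis of $L^2(\mathbb T)$. Define
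\[
\psi_\iota(t)=\sigma\sqrt{(D_1^2-1)/2}\;\pi_V\big[(m_\nu\phi_\iota)(t)-(m_\nu\phi_\iota)(-t)\big],\qquad N_\iota=\frac\Omega\nu(1+l)(1+l').
\]
Each $\psi_\iota$ is an odd $V$-valued trigonometric polynomial.

Let $\gamma_\iota$ be independent standard normal variables. For fixed $\nu$, the sine coefficients of $\sum\gamma_\iota\psi_\iota$ are independent with covariances $\sigma^2\Xi(\omega_j/\nu)^2(\mathsf C_0-\mathsf C_1)(\omega_j)$. The sum $\sum_\nu\Xi(\omega_j/\nu)^2$ lies in $[0,1]$ and equals one for $\omega_j\le\Omega/2$. Thus, for $u^\gamma=\sum_\iota\gamma_\iota\psi_\iota$, the second bound in \eqref{eq:KL} gives
\begin{equation}\label{eq:TVgauss}
\TV\big((Y_j^0),(Y_j^1+u_j^\gamma)\big)\lesssim(T'nd^2w^{-3})^{1/2}.
\end{equation}
Enforcing \eqref{eq:adm} for $u^\gamma$ would cost a logarithmic factor. The next two steps avoid this loss.

\emph{Step 4: A deterministic bound.}
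We claim that $u=\sum_\iota\eps_\iota\psi_\iota$ satisfies \eqref{eq:adm} whenever $|\eps_\iota|\le5N_\iota^{1/8}$ for all $\iota$, provided $C_0$ is large enough.

Let $j\le\beta+1$ and extend $\phi_\iota$ periodically. Then $\partial_t^j\ip{(m_\nu\phi_\iota)(t)}{v_{k,i}}$ is the integral over $\R^2$ of $\phi_\iota(s,x)\Psi(t-s,x-x_k)$, where
\[
\hat\Psi(\omega,\xi)=(\mathrm i\omega)^jm_\nu(\omega,\xi)\,\delta^{1/2}\hat E_i(\delta\xi).
\]
On one rectangle, the $\ell^2$-norm of the cosine coefficients of $\Psi$ with weights $(1+l)(1+l')$ is bounded by a multiple of the sum of the $L^2$-norms of $(\nu^{-1}\partial_t)^a(\delta\partial_x)^b\Psi$, $a,b\in\{0,1\}$. We apply the Cauchy--Schwarz inequality, first in $(l,l')$ and then over the rectangles tiling $\R^2$. For fixed $\nu$ this gives
\begin{multline*}
\sum_{\text{rectangles}}\sum_{l,l'}((1+l)(1+l'))^{1/8}\big|\partial_t^j\ip{(m_\nu\phi_\iota)(t)}{v_{k,i}}\big|\\
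\lesssim\sum_{a,b\in\{0,1\}}\big\|(1+\nu|s|)(1+|x|/\delta)(\nu^{-1}\partial_s)^a(\delta\partial_x)^b\Psi(s,x)\big\|_{L^2(\R^2)}.
\end{multline*}
For $a,b\in\{0,1\}$ we have $|(\nu\partial_\omega)^a\partial_\xi^bm_\nu|\lesssim|\xi|^{2-b}(\nu+\xi^2)^{-2}$. Put $\mu=\delta^2\nu$. By Plancherel's theorem and the substitution $z=\delta\xi$, the right-hand side is at most a multiple of
\[
\nu^{j+1/2}\delta^2\Big(\int_\R\frac{z^2(1+|z|)^4}{(\mu+z^2)^4}\big(|\hat E_i(z)|^2+|(\hat E_i)'(z)|^2\big)dz\Big)^{1/2}
\lesssim\delta^{1-2j}\mu^{j+1/2}\min\{\mu^{-5/4},\mu^{-2}\}.
\]
Here we used that $E_i\in H^3(\R)$ has compact support. Summing over the dyadic values $\mu\le w$ yields, for $1\le j\le\beta+1$,
\begin{align*}
\sup_t|\partial_t^j\ip{u(t)}{v_{k,i}}|&\lesssim\sigma\sqrt d\,\delta^{1-2j}\sum_\mu(w/\mu)^{1/8}\mu^{j+1/2}\min\{\mu^{-5/4},\mu^{-2}\}\\
&\lesssim\sigma\sqrt d\,\delta^{1-2j}w^{\beta-1/2}.
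\end{align*}
Since $u$ is periodic with $u(0)=0$, the bound for $j=0$ is $T'$ times the bound for $j=1$. Now $\norm{v_{k,i}}_\infty\lesssim\delta^{-1/2}$ and $\norm{\Delta v_{k,i}}_\infty\lesssim\delta^{-5/2}$, and the supports are disjoint for different $k$. Therefore
\[
\max_{0\le j\le\beta}\norm{\partial_t^jg}_\infty^2\lesssim T'^2\sigma^2d\,\delta^{-4\beta-3}w^{2\beta-1}=T'^2d\sqrt n\,w^{2\beta-1}/\rho\le C_0^{-1},
\]
which proves the claim.

\emph{Step 5: Bounded coefficients.}
Let $\mathcal J=\{\iota:N_\iota\le\delta^{-1/4}\}$. Take independent variables $\eps_\iota$ that are standard normal for $\iota\notin\mathcal J$. For $\iota\in\mathcal J$ let their law be the ten-point Gauss--Hermite quadrature rule for $N(0,1)$. This law is supported in $[-5,5]$ and has the same first $19$ moments as $N(0,1)$. Put $u=\sum_\iota\eps_\iota\psi_\iota$.

The number of pairs $(\nu,\text{rectangle})$ is $\lesssim T'\Omega/\delta\lesssim T'\delta^{-4}$, and hence $|\mathcal J|\lesssim T'\delta^{-9/2}$. The condition of Step 4 fails with probability at most
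\begin{equation}\label{eq:bad}
\sum_{\iota\notin\mathcal J}2\exp(-2N_\iota^{1/4})\lesssim T'\delta^{-4}\exp(-\delta^{-1/16})\to0 .
\end{equation}

It remains to compare $u$ with $u^\gamma$. Indices in $\mathcal J$ have $\nu\ge\delta^{1/4}\Omega$. By Step 3, the covariance of the sine coefficients of $\sum_{\iota\in\mathcal J}\gamma_\iota\psi_\iota$ is therefore dominated by the block diagonal operator with blocks $\sigma^2(\mathsf C_0-\mathsf C_1)(\omega_j)\mathbf 1\{\omega_j\ge\delta^{1/4}\Omega/2\}$. By \eqref{eq:order} and $d\le\delta w^2$, this operator is at most $\alpha_*$ times the covariance of $Y^1$, with $\alpha_*\asymp\delta^{1/2}$. Identifying functions with their sine coefficients, we may thus write in distribution
\[
Y^1=\alpha_*^{-1/2}\sum_{\iota\in\mathcal J}\gamma_\iota'\psi_\iota+Y',
\]
with new independent standard normal variables $\gamma_\iota'$ and an independent Gaussian sequence $Y'$. Consequently, $Y^1+u$ and $Y^1+u^\gamma$ are obtained by one and the same Markov kernel from
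\[
(\gamma_\iota'+\sqrt{\alpha_*}\,\eps_\iota)_{\iota\in\mathcal J}\qquad\text{and}\qquad(\gamma_\iota'+\sqrt{\alpha_*}\,\gamma_\iota)_{\iota\in\mathcal J}.
\]
Expand the shifted normal density in $L^1(\R)$ by Taylor's formula. The terms up to order $19$ cancel, so corresponding coordinates have total variation distance $\lesssim\alpha_*^{10}$. It follows that
\begin{equation}\label{eq:swap}
\TV(Y^1+u,Y^1+u^\gamma)\lesssim|\mathcal J|\,\delta^5\lesssim T'\delta^{1/2}\to0 .
\end{equation}

Finally, let $\mathbf P_1$ be the mixture obtained from Step 1 when $u$ is conditioned on the event in Step 4. This prior is concentrated on $\Theta_\beta$, and by \eqref{eq:bad} the conditioning changes the mixture by $o(1)$ in total variation. Step 2, \eqref{eq:TVgauss} and \eqref{eq:swap} complete the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABJR} R.~Altmeyer, T.~Bretschneider, J.~Jan\'ak and M.~Rei\ss. Parameter estimation in an SPDE model for cell repolarisation. \emph{SIAM/ASA J. Uncertain. Quantif.} 10 (2022). arXiv:2010.06340.
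\bibitem{ACP} R.~Altmeyer, I.~Cialenco and G.~Pasemann. Parameter estimation for semilinear SPDEs from local measurements. \emph{Bernoulli} 29 (2023). arXiv:2004.14728.
\bibitem{AR} R.~Altmeyer and M.~Rei\ss. Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.} 31 (2021). arXiv:1903.06984.
\bibitem{ATW} R.~Altmeyer, A.~Tiepner and M.~Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. \emph{Ann. Statist.} 52 (2024). arXiv:2211.02496.
\bibitem{DPZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge University Press, 2014.
\bibitem{GR} S.~Gaudlitz and M.~Rei\ss. Estimation for the reaction term in semi-linear SPDEs under small diffusivity. \emph{Bernoulli} 29 (2023). arXiv:2203.10527.
\bibitem{Hen} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.
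\bibitem{JP} J.~Jan\'ak and E.~Priola. Parameter estimation from local measurements for a class of stochastic Burgers equations. arXiv:2503.09507.
\bibitem{JR} J.~Jan\'ak and M.~Rei\ss. Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements. arXiv:2303.00074.
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{Mein} H.~Meinhardt. Orientation of chemotactic cells and growth cones: models and mechanisms. \emph{J. Cell Sci.} 112 (1999).
\bibitem{PR1} G.~Pasemann and M.~Rei\ss. Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677.
\bibitem{PR2} G.~Pasemann and M.~Rei\ss. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.
\bibitem{SS} B.~S.~So and D.~W.~Shin. Recursive mean adjustment in time-series inferences. \emph{Statist. Probab. Lett.} 43 (1999).
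\bibitem{TKU} Y.~Tonaki, Y.~Kaino and M.~Uchida. Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.
\bibitem{WBCL} L.~Wang, L.~D.~Brown, T.~T.~Cai and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36 (2008). arXiv:0804.0709.
\end{thebibliography}

\end{document}
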